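# The Critical Window of a Kantorovich-Like Criterion for Newton's Method on Large Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study Newton's method, started at the origin, for an equation $x=G(x)$ in $\mathbb R^N$. The Taylor coefficients of $G$ are independent centered Gaussian variables, with variance $a_i/N$ in degree $i$. We assume that the majorant $g(t)=\sum a_it^i-t$ has a minimum at a point $R_0^2>0$ inside its interval of convergence, and that $a_0$ stays in a compact subset of $(0,\infty)$. Outside an event of probability $O(N^{-1/6+\varepsilon})$, Newton's method converges in the restricted ball $U(0,R_0)$ if and only if that ball contains a solution. Its squared errors then agree with those of a random scalar majorizing sequence, with relative error tending to zero, down to any fixed negative power of $N$. We also determine the transition at the boundary of the Kantorovich-like condition $g(R_0^2)\le0$. It has width $N^{-1/2}$ and a Gaussian profile, and at equality the probability of convergence in the ball tends to $1/2$. Inside this window a convergent run needs $\frac14\log_2N+\log_2\log N+O_{\mathbb P}(1)$ steps to reach accuracy $1/N$. There, a test using $O(\log^{10}N)$ function values is necessary and sufficient with probability tending to one.

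**KEYWORDS** Gaussian system; Kac–Rice formula; Kantorovich hypothesis; Newton's method; restricted domains; semi-local convergence

**AMS SUBJECT CLASSIFICATION** 65H10; 49M15; 60G60; 60B20

## 1. Introduction

This paper concerns the approximation of a solution $x^*$ of

$$F(x)=0, \tag{1.1}$$

where $F$ maps a ball of $\mathbb R^N$ smoothly into $\mathbb R^N$ and $N$ is large, by Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n). \tag{1.2}$$

The semi-local theory compares (1.2) with Newton's method for a scalar majorant. Kantorovich [12] used a quadratic majorant, and Zabrejko and Nguen [18] let the Lipschitz constant vary with the radius. Smale [16] and Wang and Han [17] worked from the Taylor coefficients at $x_0$. Lecerf and Saadé [13] survey the scale of results between these cases. Argyros and Hilout [3] weakened the criteria by means of a center-Lipschitz condition.

Argyros and George [2] impose the Lipschitz conditions only on a restricted ball $U(x_0,R_0)$. For the majorant $g_\infty(t)=\eta-t+\sum_{i\ge2}c_it^i/i!$, their principal hypothesis is $g_\infty(R_0)\le0$. The conclusions are that the ball contains exactly one solution, that the iterates stay in the ball and converge to it, and that a scalar sequence bounds the errors.

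As is stressed in [2], such criteria are only sufficient, since they must cover the worst operator with the given constants. This leaves three questions about a typical individual equation. Does the method converge whenever the restricted ball contains a solution? What is the true error? Is there an inexpensive test that is necessary as well as sufficient?

We answer these questions for equations with Gaussian Taylor coefficients. Belga Fedeli, Fyodorov and Ipsen [5] computed the mean density of solutions in this model when there is no constant term. Montanari and Subag [14, 15] studied algorithms and hardness for Gaussian polynomial equations on a sphere. Deterministic limits of iterations with random data have been obtained by conditioning [7], by tree expansions [11], and for updates beyond first order [8]. Such limits do not decide what happens at the boundary of a convergence criterion. There the outcome remains random, the number of steps grows with $N$, and the Jacobian at the solution is nearly singular.

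Our majorant $g$ is built from mean squares in place of norms. Under the assumptions stated at the beginning of Section 2, we prove the following.

- With high probability, solvability in the restricted ball is equivalent to convergence of (1.2) in that ball. This holds uniformly through the transition.
- The solution has an explicit law, up to a small error in total variation. It determines a scalar sequence that gives the Newton errors with small relative error, down to any polynomial accuracy.
- The probability of convergence in the ball is $\Phi(-\sqrt{N/2}\,g(R_0^2)/R_0^2)+O(N^{-1/6+\varepsilon})$, where $\Phi$ is the standard normal distribution function.
- In the window $g(R_0^2)=O(N^{-1/2})$, a convergent run takes about $\frac14\log_2N$ steps. One measured constant makes the criterion necessary and sufficient for the individual equation, with probability tending to one.

The proof conditions the equation to have a prescribed solution and shows that Newton's method finds it. The Kac–Rice formula then removes the conditioning. Planting a solution is a known device [1, 6], and the sequential Gaussian conditioning is that of Bolthausen [7]. The main new steps are a stability estimate for the whole Newton orbit near a degenerate solution, and a determinant bound obtained by comparison with a linear equation.

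Section 2 contains the general convergence theorem, Section 3 treats the critical window, and Section 4 gives special cases.

## 2. Semi-local convergence analysis

Norms of vectors are Euclidean, and $U(x,r)$, $\bar U(x,r)$ denote open and closed balls. Fix nonnegative numbers $a_1,a_2,\dots$ with $a_1<1$. Suppose there are $0<R_0<R$ such that $\sum a_it^i$ converges for some $t>R^2$ and

$$\sum_{i\ge1}ia_iR_0^{2(i-1)}=1. \tag{2.1}$$

Such radii exist, for example, for every polynomial of degree at least two. Let $a_0=\eta^2$, where $\eta$ may depend on $N$ but stays in a fixed compact interval $I\subset(0,\infty)$. We take $x_0=0$ and

$$F(x)=x-G(x),\qquad G(x)=\sum_{i\ge0}\sqrt{a_i}\,Q_i[x,\dots,x]. \tag{2.2}$$

Here $Q_i$ is an $i$-linear map on $\mathbb R^N$ with values in $\mathbb R^N$, and all entries of all the $Q_i$ are independent with law $\mathcal N(0,1/N)$. Define

$$\xi(t)=\sum_{i\ge0}a_it^i,\qquad g(t)=\xi(t)-t,\qquad \theta(t)=\frac t{\xi(t)},\qquad \bar\theta=\max_{0\le t\le R_0^2}\theta(t).$$

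The coordinates of $G$ are independent Gaussian fields with covariance $\xi(\langle x,x'\rangle)/N$. We have $\eta^2=\mathbb E\|F(0)\|^2$ and, for $i\ge2$ and orthonormal $u_1,\dots,u_i$,

$$i!\,a_i=\mathbb E\|F^{(i)}(0)[u_1,\dots,u_i]\|^2.$$

Thus, when $a_1=0$, $g$ is the function $g_\infty$ of [2] formed from mean squares. By (2.1), its minimum is

$$g(R_0^2)=\eta^2-\eta_c^2,\qquad\text{where}\quad \eta_c^2=\sum_{i\ge2}(i-1)a_iR_0^{2i}.$$

Write $U=U(0,R_0)$. Let $\mathcal C$ be the event that the sequence (1.2) is well defined, stays in $U$, and converges to a point $x^*\in U$. That point is then a zero of $F$.

**Theorem 2.1.** *Let $F$ be as above, and let $0<\beta<1/12$ and $A\ge1$. There is a constant $C$, depending only on $(a_i)_{i\ge1}$, $I$, $\beta$ and $A$, for which the following statements hold with $\varrho_N=CN^{-1/6+2\beta}$.*

*(a) Outside an event of probability at most $\varrho_N$, $F$ has at most one zero in $U$, and if it has one, then $\mathcal C$ occurs. In that case $F'(x^*)$ is invertible, the convergence is quadratic, and $s_*=\|x^*\|^2$ is the least positive zero of*

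$$g_*(t)=\Theta_*\xi(t)-t,\qquad \Theta_*=\theta(s_*).$$

*Moreover, the sequence $s_0=0$, $s_{n+1}=s_n-g_*(s_n)/g_*'(s_n)$ satisfies*

$$\left|\frac{\|x_n-x^*\|^2}{s_*-s_n}-1\right|\le CN^{-\beta/6}\quad\text{whenever } s_*-s_n\ge N^{-A}. \tag{2.3}$$

*(b) Let $\zeta$ have law $\mathcal N(0,\mathrm{Id}/N)$. For every Borel set $B\subseteq\mathbb R^N$,*

$$\left|\mathbb P\Big(\mathcal C,\ \frac{x^*}{\sqrt{\xi(\|x^*\|^2)}}\in B\Big)-\mathbb P\big(\|\zeta\|^2<\bar\theta,\ \zeta\in B\big)\right|\le\varrho_N .$$

*(c) The probability of convergence in $U$ satisfies*

$$\left|\mathbb P(\mathcal C)-\Phi\Big(\sqrt{\frac N2}\;\frac{\eta_c^2-\eta^2}{R_0^2}\Big)\right|\le\varrho_N .$$

The proof needs some notation and three auxiliary results. We may assume that $N$ is large. Constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the data listed in the theorem. Put

$$\ell=\log N,\qquad \kappa=\ell^4N^{-1/2},\qquad \tau=e^{-\ell^2},\qquad \nu=N^{-\beta/3}.$$

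For $z\in U\setminus\{0\}$ write

$$q=\|z\|^2,\qquad u=z/\|z\|,\qquad \theta=\theta(q),\qquad \Delta=1-\xi'(q),\qquad \delta=1-\theta\xi'(q),$$

and define

$$S=\{z\in U:\ |\theta-1|\le\kappa,\ \Delta\ge N^{-1/3+\beta}\}.$$

Let $\mathbb P_z$ be the law of $G$ conditioned on $G(z)=z$. It is the law of the field $G(x)+\xi(\langle x,z\rangle)(z-G(z))/\xi(q)$.

The unit sphere has a net of mesh $1/(2i+2)$ with at most $(4i+5)^N$ points. The norm of $Q_i$, viewed as an $(i+1)$-linear form, is at most twice its maximum on this net. Hence $\mathbb P(\|Q_i\|>C(i+1))\le e^{-N(i+2)}$. It follows that $G$ is almost surely analytic near $\bar U(0,R)$. Also, with probability at least $1-e^{-N}$ under $\mathbb P$ and under every $\mathbb P_z$,

$$\|G\|,\ \|G'\|,\ \|G''\|\le C\quad\text{on }\bar U(0,R). \tag{2.4}$$

**The scalar sequence.** Fix $z\in S$ and put $k=\theta\xi$ and $\epsilon=\kappa/\sqrt\delta$. Then

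$$k(q)=q,\qquad k'(q)=1-\delta,\qquad q\ge c,\qquad \delta\asymp\Delta\asymp R_0^2-q,\qquad \epsilon\le\nu^3\delta. \tag{2.5}$$

Thus $q$ is the least positive zero of the convex function $g_z(t)=k(t)-t$. Let $s_n\uparrow q$ be its Newton sequence from $s_0=0$, and set

$$d_n=q-s_n,\qquad D_n=1-k'(s_n),\qquad \lambda_n=k''(s_n)(s_{n+1}-s_n).$$

The numbers $D_n$ decrease to $\delta$. Since $k''$ is nondecreasing and $k''(q/2)\ge c$,

$$D_n\asymp\delta+d_n,\qquad d_{n+1}=\frac{k(q)-k(s_n)-k'(s_n)d_n}{D_n}\asymp\frac{d_n^2}{\delta+d_n}. \tag{2.6}$$

The function $g_z'^2-2g_zg_z''$ has derivative $-2g_zg_z'''\le0$ on $[0,q]$ and is positive at $q$. So the derivative $g_zg_z''/g_z'^2$ of the scalar Newton map lies in $[0,1/2]$, which gives

$$0\le\lambda_n\le D_n/2,\qquad d_{n+1}\le d_n/2. \tag{2.7}$$

**The conditioned equation.** Let $\phi(x)=(\sqrt{\theta a_i}\,x^{\otimes i})_{i\ge0}$, an element of the Hilbert sum of the tensor powers of $\mathbb R^N$. Its derivatives of each fixed order are bounded on $\bar U(0,R)$, uniformly in $N$, and

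$$\langle\phi(x),\phi(x')\rangle=k(\langle x,x'\rangle),\qquad \|\phi'(x)v\|^2=k'(\|x\|^2)\|v\|^2+k''(\|x\|^2)\langle x,v\rangle^2. \tag{2.8}$$

Let $\chi$ range over finite linear combinations of vectors $\phi(x)$ and $\phi'(x)v$. Write $\chi^\perp$ for the component of $\chi$ orthogonal to $\phi(z)$. Under $\mathbb P_z$ we can write $G(x)=T\phi(x)$ and $G'(x)v=T\phi'(x)v$, where

$$T\chi=\frac{\langle\phi(z),\chi\rangle}{q}\,z+\theta^{-1/2}W\chi^\perp. \tag{2.9}$$

The coordinates of $W$ are independent centered Gaussian linear processes with covariance $\langle\chi,\chi'\rangle/N$. Let $\Pi$ be the orthogonal projection onto $u^\perp$. Then $W_0=\langle u,W\,\cdot\,\rangle$ and $W_1=\Pi W$ are independent.

We use the conditioning principle of [7] in the following form. Suppose $W$ is evaluated at finitely many vectors, each determined by the previous answers. Let $f_1,f_2,\dots$ be their Gram–Schmidt orthonormalization. Then $Wf_1,Wf_2,\dots$ are independent with law $\mathcal N(0,\mathrm{Id}/N)$. Indeed, given the earlier answers, $f_j$ is fixed, and the law of $W$ on the orthogonal complement of $f_1,\dots,f_{j-1}$ is unchanged. If the list ends early, we complete it with independent Gaussian vectors. The same principle applies to $W_1$, with values in $u^\perp$.

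Call $x$ *admissible* if $x\in U$ and

$$k'(\|x\|^2)+k''(\|x\|^2)\|z-x\|^2\le1-\delta/2. \tag{2.10}$$

Put $\rho(x)=\phi(z)-\phi(x)-\phi'(x)(z-x)$. A *pair at $x$*, with multiplier $\alpha\ge0$, is a pair $(v,\chi)$ such that

$$\chi=\alpha\rho(x)+\phi'(x)v,\qquad T\chi=v.$$

Its *weight* is $\|v\|+\alpha\tau$. Pairs with $\alpha=0$ correspond to vectors in the kernel of $F'(x)$. With $e_j=z-x_j$ and $\chi_j=\rho(x_j)+\phi'(x_j)e_{j+1}$, equation (1.2) says that $(e_{j+1},\chi_j)$ is a pair at $x_j$ with $\alpha=1$.

**Lemma 2.2.** *Let $z\in S$. With $\mathbb P_z$-probability at least $1-\tau$, (2.4) holds, and so does the following for every $n\le\ell^2$ such that $x_0,\dots,x_n$ are defined and admissible. Let $(v,\chi)$ be a pair at $x_n$ of weight $w$. Let $(v',\chi')$, of weight $w'$, be either the same pair or one of the pairs $(e_{j+1},\chi_j)$ with $j<n$. Then*

$$|\langle z,v\rangle-\langle\phi(z),\chi\rangle|\le C\kappa w, \tag{2.11}$$

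$$|\langle v,v'\rangle-\langle\chi,\chi'\rangle|\le C\epsilon ww'. \tag{2.12}$$

*Proof.* We approximate the orbit by one of a small family of sequences that do not depend on $W_0$.

Let $m=\lceil\ell^5/\delta\rceil$. Fix $n\le\ell^2$ and a list $(\alpha_j,\alpha_j')_{0\le j\le n}$ of multiples of $e^{-\ell^4}$ in $[-2R-2,2R+2]$. There are at most $e^{C\ell^6}$ choices. Starting with $\tilde x_0=0$, define

$$J_j=\Pi G'(\tilde x_j)|_{u^\perp},\qquad b_j=\alpha_j\rho(\tilde x_j)+\alpha_j'\phi'(\tilde x_j)u,$$

$$\tilde v_j=\alpha_j'u+\sum_{i<m}J_j^i\,\Pi Tb_j,\qquad \tilde\chi_j=\alpha_j\rho(\tilde x_j)+\phi'(\tilde x_j)\tilde v_j,\qquad \tilde x_{j+1}=z-\tilde v_j.$$

Stop if a point leaves $\bar U(0,R)$. At the end, compute also $J_n^if$ for $i\le m$, where $f$ is one vector from a fixed orthonormal basis of $u^\perp$.

Since $\Pi T\chi=\theta^{-1/2}W_1\chi^\perp$, this procedure uses only $W_1$. It evaluates $W_1$ at no more than $M=2\ell^7/\delta$ adaptively chosen vectors, whose span contains every $\tilde\chi_j^\perp$.

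The singular values of an $N'\times M$ standard Gaussian matrix lie within $\sqrt M+t$ of $\sqrt{N'}$ with probability at least $1-2e^{-t^2/2}$ [9, Theorem II.13]. Here $\sqrt{M/N}=o(\epsilon)$. So, with probability at least $1-e^{-c\ell^8}$, $W_1$ changes inner products of unit vectors in that span by at most $\epsilon$. By the independence of $W_0$ and $W_1$, the inequalities $|W_0\tilde\chi_j^\perp|\le\kappa\|\tilde\chi_j\|$ hold with the same probability bound.

A union bound gives these properties for all lists and all $f$, together with (2.4), with probability at least $1-\tau$. We work on this event. By (2.9),

$$|\langle z,T\tilde\chi_j\rangle-\langle\phi(z),\tilde\chi_j\rangle|\le C\kappa\|\tilde\chi_j\|,\qquad |\langle T\tilde\chi_i,T\tilde\chi_j\rangle-\langle\tilde\chi_i,\tilde\chi_j\rangle|\le C\epsilon\|\tilde\chi_i\|\|\tilde\chi_j\|. \tag{2.13}$$

Suppose $\tilde x_n$ is within $e^{-\ell^3}$ of an admissible point. For $y\perp z$ we have $|\langle\tilde x_n,y\rangle|\le\|z-\tilde x_n\|\|y\|$. Thus (2.8) and (2.10) give $\|J_n^{i+1}f\|^2\le(1-\delta/4)\|J_n^if\|^2$ for $i<m$. Summing over the basis, we obtain $\|J_n^i\|\le\sqrt Ne^{-i\delta/8}$ for $i\le m$. Consequently

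$$\|J_n^m\|\le e^{-\ell^4},\qquad \|(\mathrm{Id}-J_n)^{-1}\|\le N. \tag{2.14}$$

By shortening the list, the same conclusion holds for $J_j$ whenever $\tilde x_j$ is that close to an admissible point.

Now consider the actual orbit. The assertions are homogeneous in the last pair, so normalize it by $\|v\|+\alpha=1$. Put $v_j=e_{j+1}$ for $j<n$ and $v_n=v$. Choose the list by rounding the multipliers of these pairs and the numbers $\langle u,v_j\rangle$. Projecting the equation for $v_j$ and using (2.4), we get

$$(\mathrm{Id}-J_j)\Pi v_j=\Pi Tb_j+O(\|x_j-\tilde x_j\|+e^{-\ell^4}).$$

On the other hand, $(\mathrm{Id}-J_j)\Pi\tilde v_j=(\mathrm{Id}-J_j^m)\Pi Tb_j$. By (2.14),

$$\|v_j-\tilde v_j\|\le CN(\|x_j-\tilde x_j\|+e^{-\ell^4}).$$

Induction on $j$ shows that the procedure does not stop early and that all these differences are at most $(CN)^{n+2}e^{-\ell^4}\le e^{-\ell^3}$.

Each actual pair is therefore within $Ce^{-\ell^3}$ of $(T\tilde\chi_j,\tilde\chi_j)$. Also $\|\tilde\chi_j\|\le2\|T\tilde\chi_j\|$ by (2.13). All weights are at least $\tau$, and $e^{-\ell^3}=o(\kappa\tau^2)$. Hence (2.13) implies (2.11) and (2.12). □

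**Proposition 2.3.** *Let $z\in S$. With $\mathbb P_z$-probability at least $1-CN^{-8}$, $F'(z)$ is invertible, the Newton sequence is well defined, stays in $U$ and converges quadratically to $z$, and*

$$\|e_n\|^2=d_n\big(1+O(N^{-\beta/6})\big)\quad\text{whenever } d_n\ge N^{-A}.$$

*Proof.* We may assume $A\ge30$. We work on the event of Lemma 2.2.

*Step 1: inner products along the orbit.* Put

$$p_j=\langle z,x_j\rangle-s_j,\qquad E_{ij}=\langle x_i,x_j\rangle-s_{\min(i,j)}.$$

We show by induction on $n\le\ell^2$ that $x_0,\dots,x_n$ are defined and

$$|p_j|\le K_0\epsilon,\qquad |E_{ij}|\le K_0\epsilon\qquad(i,j\le n). \tag{2.15}$$

The constant $K_0\ge1$ is chosen below, and the other constants in this step do not depend on it. By (2.5), we may take $K_0^2\epsilon/\delta$ as small as we wish. The case $n=0$ is trivial.

Assume (2.15). For $j\le n$,

$$\|e_j\|^2=d_j-2p_j+E_{jj}=d_j+O(K_0\epsilon)\le CD_j. \tag{2.16}$$

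By (2.5), $x_j\in U$. The convexity of $k'$ gives $k'(s_j)+k''(s_j)d_j\le1-\delta$, so $x_j$ is admissible.

Suppose $F'(x_n)v=0$ with $\|v\|=1$. By (2.11), $(1-k'(\langle z,x_n\rangle))\langle z,v\rangle=O(\kappa)$. Therefore

$$\langle x_n,v\rangle^2\le(\|e_n\|+C\kappa/D_n)^2\le\|e_n\|^2+C\epsilon.$$

Now (2.12), (2.8) and (2.10) give $1\le1-\delta/2+C\epsilon$, a contradiction. Thus $x_{n+1}$ is defined.

Set $\Omega=1+\|e_{n+1}\|/\sqrt{D_n}$ and

$$\psi_j=\phi(z)-\chi_j=\phi(x_j)+\phi'(x_j)(x_{j+1}-x_j).$$

Since $\|\phi(z)\|=\|z\|$ and $\kappa\le\epsilon\sqrt{D_n}$, Lemma 2.2 and (2.16) yield

$$\begin{aligned}
\langle z,x_{n+1}\rangle&=\langle\phi(z),\psi_n\rangle+O(\epsilon D_n\Omega),\\
\langle x_{j+1},x_{n+1}\rangle&=\langle\psi_j,\psi_n\rangle+O(\epsilon D_j\Omega)\qquad(j<n),\\
\|x_{n+1}\|^2&=\|\psi_n\|^2+O(\epsilon D_n\Omega^2).
\end{aligned} \tag{2.17}$$

Let $\Lambda(a,b)=k(a)+k'(a)(b-a)$ and $\Gamma_{ij}=\langle x_i,x_j\rangle$. Differentiating the first identity in (2.8), we find

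$$\langle\phi(z),\psi_n\rangle=\Lambda(\langle z,x_n\rangle,\langle z,x_{n+1}\rangle),$$

$$\langle\psi_j,\psi_n\rangle=\Lambda(\Gamma_{jn},\Gamma_{j+1,n+1})+k''(\Gamma_{jn})(\Gamma_{j+1,n}-\Gamma_{jn})(\Gamma_{j,n+1}-\Gamma_{jn}).$$

For $|a|\le K_0\epsilon$ and every real $b$,

$$\Lambda(s_j+a,s_{j+1}+b)=s_{j+1}+\lambda_ja+k'(s_j+a)b+O(a^2),$$

and $1-k'(s_j+a)\ge0.9D_j$. With (2.7), the first line of (2.17) gives

$$|p_{n+1}|\le\tfrac23K_0\epsilon+C\epsilon\Omega. \tag{2.18}$$

The second line becomes

$$(1-k'(\Gamma_{jn}))E_{j+1,n+1}=\lambda_jE_{jn}+(\lambda_j+O(K_0\epsilon))(E_{j,n+1}-E_{jn})+O(\epsilon D_j\Omega).$$

The terms $\lambda_jE_{jn}$ cancel. Hence $|E_{j+1,n+1}|\le\frac23|E_{j,n+1}|+C\epsilon\Omega$. Since $E_{0,n+1}=0$,

$$|E_{j,n+1}|\le C\epsilon\Omega\qquad(j\le n). \tag{2.19}$$

In the third line, the term containing $k''$ is $O((E_{n,n+1}-E_{nn})^2)=O(\epsilon D_n\Omega^2)$. Thus

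$$|E_{n+1,n+1}|\le\tfrac23K_0\epsilon+C\epsilon\Omega^2. \tag{2.20}$$

It follows that $\|e_{n+1}\|^2\le CD_n+C\epsilon\Omega^2$, and so $(\Omega-1)^2\le C+C\nu^3\Omega^2$. Therefore $\Omega\le C$. For a sufficiently large $K_0$, (2.18)–(2.20) complete the induction.

*Step 2: relative errors.* Let $n_1$ be the first index with $d_{n_1}\le\nu\delta$. By (2.6) and (2.7), $d_{n_1}\ge c\nu^2\delta$ and $n_1=O(\ell)$. Since $\epsilon\le\nu^3\delta$, Step 1 gives

$$\|e_n\|^2=d_n(1+O(\nu)),\qquad \langle z,e_n\rangle=d_n(1+O(\nu))\qquad(n\le n_1).$$

Put $\omega=\sqrt{\nu\delta}$. At $n=n_1$ we therefore have

$$\|e_n\|\le2\omega,\qquad |\langle z,e_n\rangle|\le2\omega\|e_n\|. \tag{2.21}$$

Suppose that (2.21) holds at some $n<\ell^2$ with $\|e_n\|^2\ge N^{-A}/2$. Write $x=x_n$, $e=e_n$, $v=e_{n+1}$ and $\Sigma=\|e\|^4+\delta\|v\|^2$. Terms containing $\tau$ are smaller than every power of $N$ and are absorbed below. We have

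$$\langle\phi(z),\chi_n\rangle=k'(q-\langle z,e\rangle)\langle z,v\rangle+O(\langle z,e\rangle^2).$$

Since $\kappa/\delta\le\nu^3\sqrt\delta$, (2.11) gives

$$|\langle z,v\rangle|\le C\nu\sqrt\Sigma. \tag{2.22}$$

We next estimate the three parts of $\|\chi_n\|^2=\|\rho(x)+\phi'(x)v\|^2$. First, $\rho(x)=\frac12\phi''(z)[e,e]+O(\|e\|^3)$, and

$$\|\phi''(z)[e,e]\|^2=2k''(q)\|e\|^4+O(\langle z,e\rangle^2\|e\|^2).$$

Hence $\|\rho(x)\|^2=\frac12k''(q)\|e\|^4+O(\sqrt\nu\,\Sigma)$.

Second, $\langle\rho(x),\phi'(x)v\rangle$ is the first-order Taylor remainder, from $x$ to $z$, of the function $y\mapsto k'(\langle y,x\rangle)\langle y,v\rangle$. Since $|\langle e,x\rangle|\le4\omega\|e\|$, this remainder is

$$O(|\langle e,x\rangle|\,\|e\|\,\|v\|)=O(\sqrt\nu\,\Sigma).$$

Third, (2.8), (2.21) and (2.22) give $\|\phi'(x)v\|^2=(1-\delta)\|v\|^2+O(\nu\Sigma)$.

Inserting these estimates into (2.12), we obtain $\delta\|v\|^2=\frac12k''(q)\|e\|^4+O(\sqrt\nu\,\Sigma)$. That is,

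$$\|e_{n+1}\|^2=\frac{k''(q)}{2\delta}\|e_n\|^4\big(1+O(\sqrt\nu)\big). \tag{2.23}$$

Together with (2.22), this proves (2.21) at $n+1$.

By (2.6), for $n\ge n_1$ the numbers $d_n$ obey the same approximate recursion as $\|e_n\|^2$, and $d_{n+1}\le C\nu d_n$. So the first index $n_2$ with $d_{n_2}<N^{-A}$ is at most $n_1+C$. Consequently $\|e_n\|^2=d_n(1+O(\sqrt\nu))$ for all $n\le n_2$.

*Step 3: convergence.* Use an orthonormal basis beginning with $u$. Gaussian regression shows that under $\mathbb P_z$

$$F'(z)\overset{\text{law}}=\operatorname{diag}(\delta,1,\dots,1)-Z\operatorname{diag}(\sigma_1,\sigma,\dots,\sigma), \tag{2.24}$$

where $Z$ has independent $\mathcal N(0,1/N)$ entries, $\sigma^2=\xi'(q)$ and $\sigma_1^2=\delta\xi'(q)+q\xi''(q)$. This holds for every $z\in U\setminus\{0\}$; compare [5].

On $S$ we have $\sigma,\sigma_1\ge c$. The distance from any one column to the span of the others is therefore less than $t$ with probability at most $C\sqrt Nt$. The reciprocals of these distances are the norms of the rows of the inverse. Hence $\|F'(z)^{-1}\|\le N^{10}$ with probability at least $1-CN^{-8}$.

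On this event, (2.4) and the Banach lemma show that a Newton step is defined and satisfies $\|e_{n+1}\|\le CN^{10}\|e_n\|^2$ whenever $\|e_n\|\le cN^{-10}$. Since $\|e_{n_2}\|\le2N^{-15}$, the remaining iterates stay in $U$ and converge quadratically to $z$. □

To remove the conditioning we use the Kac–Rice formula [4, Theorems 6.2 and 6.4, Proposition 6.5]. For a Gaussian field with $C^2$ paths and nondegenerate values, it states that

$$\mathbb E\sum_{z\in U,\ F(z)=0}\Psi(z,F)=\int_U\mathbb E_z\big[\Psi(z,F)\,|\det F'(z)|\big]\,p(z)\,dz, \tag{2.25}$$

where $p(z)$ is the density of $F(z)$ at $0$. The weight $\Psi$ may be any bounded continuous function. Both sides define finite measures, so the formula extends to bounded Borel weights.

Here $p(z)=(2\pi\xi(q)/N)^{-N/2}e^{-N\theta/2}$. Let $f_N$ be the density of $\Theta=\|\zeta\|^2$, so that $f_N(t)$ is proportional to $t^{N/2-1}e^{-Nt/2}$. After integration over spheres,

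$$p(z)\,dz=\frac{f_N(\theta(q))}{\xi(q)}\,dq,\qquad \theta'(q)=\frac\delta{\xi(q)}. \tag{2.26}$$

**Lemma 2.4.** *For $z\in U\setminus\{0\}$,*

$$\mathbb E_z(\det F'(z))^2\le CN,\qquad |\delta|\le\mathbb E_z|\det F'(z)|\le C\big(|\delta|+(N\Delta)^{-1/2}\big).$$

*For $z\in S$, we have $\mathbb E_z|\det F'(z)|=\delta\,(1+O(e^{-cN^{3\beta}}))$.*

*Proof.* Expand the determinant of (2.24) in principal minors of $Z$. Distinct minors are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!/N^j$. Since $\sigma\le1$, the second moment of the determinant is at most $C\sum_j\binom Njj!/N^j\le CN$.

By linearity in the first column, $\det F'(z)=\delta X+\sigma_1Y$, where the law of $(X,Y)$ depends only on $N$ and $\sigma$. We have $\mathbb EX=1$, and $(X,-Y)$ has the same law as $(X,Y)$. Thus $H(y)=\mathbb E|X+yY|$ is even and convex, and

$$H(y)\ge\mathbb E|X|\ge1,\qquad H(y)\ge|y|\,\mathbb E|Y|.$$

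Now apply (2.24)–(2.26), on all of $\mathbb R^N$, to the affine equation whose covariance function is $1+\sigma^2t$. This equation has exactly one solution almost surely. For it, $\theta$ increases from $0$ to $b=\sigma^{-2}$, while $\delta=1-\sigma^2\theta$ and $\sigma_1^2=\sigma^2\delta$. Hence

$$\int_0^bH\big((b-y)^{-1/2}\big)f_N(y)\,dy=1.$$

Since $H\ge1$ and $H$ is nondecreasing on $[0,\infty)$, it follows that

$$H(t^{-1/2})\le\frac{\mathbb P(\Theta>b-t)}{\mathbb P(b-t<\Theta<b)}\qquad(0<t\le b). \tag{2.27}$$

We return to the original equation, for which $\Delta=1-1/b$. If $t\le\Delta/2$ and $y\ge b-t$, then

$$-(\log f_N)'(y)\ge\tfrac N2(1-1/y)\ge N\Delta/4.$$

So (2.27) gives

$$H(t^{-1/2})\le(1-e^{-N\Delta t/4})^{-1}\qquad(0<t\le\Delta/2). \tag{2.28}$$

If $\Delta\ge N^{-1/2}$, take $t=1/(2N\Delta)$ in (2.28). Otherwise take $t=N^{-1/2}$ in (2.27), whose denominator is then at least $c$ by the central limit theorem. In both cases $\mathbb E|X|\le C$ and $\mathbb E|Y|\le C(N\Delta)^{-1/2}$. This proves the bounds on the first moment.

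Finally, for $z\in S$ the first moment equals $\delta H(\sigma_1/\delta)$. Apply (2.28) with $t=c\Delta^2$. □

*Proof of Theorem 2.1.* (a) Call a zero $z\in U$ *good* if $z\in S$ and the conclusions of Proposition 2.3 hold at $z$. There is at most one good zero, because it is the limit of the Newton sequence. We bound the expected number of the other zeros by (2.25), in three regions.

Where $|\theta-1|>\kappa$, we have $f_N(\theta)\le\tau$. By (2.26) and Lemma 2.4, this region contributes at most $C\sqrt N\tau$.

Where $|\theta-1|\le\kappa$ and $\Delta<\Delta_0:=N^{-1/3+\beta}$, we have $|\delta|\le2\Delta_0$ and $\xi''(q)\ge c$. Since $f_N\le C\sqrt N$, this region contributes at most

$$C\sqrt N\int_0^{\Delta_0}\big(\Delta_0+(N\Delta)^{-1/2}\big)\,d\Delta\le CN^{-1/6+2\beta}.$$

On $S$, the Cauchy–Schwarz inequality, Lemma 2.4 and Proposition 2.3 bound the contribution by $C\sqrt N\cdot\sqrt N\cdot N^{-4}$.

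Thus the expected number of zeros in $U$ that are not good is $O(N^{-1/6+2\beta})$. Markov's inequality proves (a).

(b) Let $B'\subseteq U$ be a Borel set. The probability $\mathbb P(\mathcal C,\ x^*\in B')$ lies between the expected number of good zeros in $B'$ and the expected number of all zeros in $B'$. The estimates above and Lemma 2.4 therefore give

$$\mathbb P(\mathcal C,\ x^*\in B')=\int_{B'}\max(\delta,0)\,p(z)\,dz+O(N^{-1/6+2\beta}).$$

Since $\xi(t)-t\xi'(t)$ decreases, the set $\{z\in U:\delta>0\}$ is a ball. The map $z\mapsto z/\sqrt{\xi(\|z\|^2)}$ takes this ball diffeomorphically onto $U(0,\sqrt{\bar\theta})$, with Jacobian determinant $\delta\,\xi(q)^{-N/2}$. It therefore carries $\delta\,p(z)\,dz$ to the law of $\zeta$ restricted to that ball. This proves (b).

(c) Put $\mu=g(R_0^2)$. We have

$$g(t)-\mu\asymp(R_0^2-t)^2\quad(0\le t\le R_0^2),\qquad \frac1{\bar\theta}=1+\min_{0<t\le R_0^2}\frac{g(t)}t. \tag{2.29}$$

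The minimizer is bounded away from $0$, since $g(t)/t\ge\eta^2/t-1$. For $|\mu|\le\kappa$ it follows that

$$\bar\theta=1-\mu/R_0^2+O(\mu^2). \tag{2.30}$$

The variable $\Theta$ has mean $1$ and variance $2/N$. So (c) follows in this case from (b) and the Berry–Esseen theorem.

If $|\mu|>\kappa$, then $\bar\theta-1$ has the sign of $-\mu$ and modulus at least $c\kappa$. Both $\mathbb P(\Theta<\bar\theta)$ and the normal probability in (c) are then within $O(1/N)$ of the same value, $0$ or $1$. □

**Remark 2.5.**

(a) For fixed $\eta\ne\eta_c$, part (c) gives a zero–one law governed by the sign of $g(R_0^2)$. Part (a) says more: solvability and convergence in $U$ coincide with high probability even when each has probability near $1/2$.

(b) The theorem concerns the restricted ball. It makes no assertion about solutions outside $U$, or about the later behavior of an orbit that leaves $U$. The Gaussian law is essential to the proof, and the exponent $1/6$ is not claimed to be optimal.

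## 3. Semi-local convergence in the critical window

We now suppose that

$$\sqrt N\,(\eta^2-\eta_c^2)\to\lambda\in\mathbb R. \tag{3.1}$$

In this range the variances alone do not determine the outcome, so we supplement them with one measurement. Let $r=\lceil\log^{10}N\rceil$, and define

$$y_0=0,\qquad y_{j+1}=y_j-F(y_j),\qquad \hat\Theta=\frac{\|y_{r+1}\|^2}{\xi(\|y_r\|^2)},\qquad \hat g(t)=\hat\Theta\,\xi(t)-t.$$

Let $\mathcal T$ be the event that $y_0,\dots,y_r\in U$ and

$$\hat g(R_0^2)\le0. \tag{3.2}$$

Given $\xi$, this test requires $r+1$ values of $F$ and no derivative.

**Theorem 3.1.** *Let $F$ satisfy the assumptions of Section 2, and suppose that (3.1) holds.*

*(a) $\mathbb P(\mathcal C)\to\Phi\big(-\lambda/(\sqrt2R_0^2)\big)$. In particular, the limit is $1/2$ when $g(R_0^2)=0$.*

*(b) Fix $A\ge1$, and let $n_A$ be the first index with $\|x_n-x^*\|^2\le N^{-A}$. Conditionally on $\mathcal C$, the difference*

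$$n_A-\tfrac14\log_2N-\log_2\log N$$

*is bounded in probability.*

*(c) The probability that exactly one of $\mathcal C$ and $\mathcal T$ occurs tends to zero.*

*Proof.* (a) This follows from Theorem 2.1(c).

(b) By the proof of Theorem 2.1, we may assume that $z=x^*$ is a good zero. Theorem 2.1(b) and (2.30) show that, given $\mathcal C$, the variable $\sqrt N(1-\Theta_*)$ converges in law. The limit is $\sqrt2\,V$ conditioned on $\sqrt2R_0^2V>\lambda$, where $V$ is standard normal.

Since $g(s_*)=\xi(s_*)(1-\Theta_*)$, (2.29) shows that $s_*$ and $\xi(s_*)$ tend to $R_0^2$ in probability. Hence $\sqrt N(g(s_*)-\mu)$ converges in law to $\sqrt2R_0^2V-\lambda$ conditioned to be positive. Moreover, $g(s_*)-\mu\asymp\Delta^2$ and $\delta=\Delta+O(\kappa)$. Therefore

$$\log_2(1/\delta)-\tfrac14\log_2N\quad\text{is bounded in probability.} \tag{3.3}$$

Put $b=2\delta/k''(q)$ and $L_n=\log(1+b/d_n)$. By (2.6) and Taylor's formula,

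$$d_{n+1}=\frac{d_n^2}{b+2d_n}\,e^{O(d_n)}.$$

The function $t\mapsto\log\log(1+e^t)$ is $1$-Lipschitz, so $L_{n+1}=2L_ne^{O(d_n)}$. Since $\sum d_n\le2q$ by (2.7), we get $L_n\asymp2^n\delta$.

Thus $d_n$ first falls below any fixed multiple of $N^{-A}$ at an index

$$\log_2(1/\delta)+\log_2\log N+O(1).$$

At that index $d_n\ge cN^{-2A}$, by (2.6). Estimate (2.3), with $2A+1$ in place of $A$, and (3.3) now prove (b).

(c) We first prove two statements, each valid outside an event of probability at most $\tau$. In both, $y_0,\dots,y_r\in U$. The symbol $\tilde O$ allows a fixed power of $\ell$.

- Under $\mathbb P$, we have $\hat\Theta=\|\zeta\|^2+\tilde O(1/N)$ for some vector $\zeta$ with law $\mathcal N(0,\mathrm{Id}/N)$.
- Under $\mathbb P_z$ with $z\in S$, we have $\hat\Theta=\theta+O(N^{-1/2}/\ell)$.

Under $\mathbb P$ we use the map $\phi$ of Section 2 with $\theta=1$, take $T=W$, and omit all terms involving $z$.

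Orthonormalize $\phi(z),\phi(y_0),\dots,\phi(y_r)$ in this order, stopping if an iterate leaves $U$. By the conditioning principle, $T$ maps the resulting vectors to $u,\theta^{-1/2}\zeta_0,\dots,\theta^{-1/2}\zeta_r$, where the $\zeta_j$ are independent with law $\mathcal N(0,\mathrm{Id}/N)$. Let $\mathcal W$ be the Gram matrix of these images. With probability at least $1-e^{-c\ell^8}$, all entries of $\mathcal W-\mathrm{Id}$ are $O(\kappa)$, and so $\|\mathcal W-\mathrm{Id}\|=\tilde O(N^{-1/2})$.

Let $\xi_c=\xi-\mu$, which does not depend on $N$. Put $t_0=0$ and $t_{j+1}=\xi_c(t_j)$. By (2.29),

$$R_0^2-t_j\asymp(j+1)^{-1},\qquad t_{j+1}-t_j\asymp(j+1)^{-2}.$$

Since $y_{j+1}=T\phi(y_j)$ and $z=T\phi(z)$,

$$\langle y_{i+1},y_{j+1}\rangle=\xi_c(\langle y_i,y_j\rangle)+\tilde O(N^{-1/2}),\qquad \langle z,y_{j+1}\rangle=\xi_c(\langle z,y_j\rangle)+\tilde O(N^{-1/2}).$$

The function $\xi_c$ is $1$-Lipschitz on $[-R_0^2,R_0^2]$. By induction, the iterates stay in $U$ and

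$$\langle y_i,y_j\rangle=t_{\min(i,j)}+\tilde O(N^{-1/2}),\qquad \langle z,y_j\rangle=t_j+\tilde O(N^{-1/2}).$$

Consequently the Gram matrix of $\phi(z),\phi(y_0),\dots,\phi(y_r)$ is within $\tilde O(N^{-1/2})$ of the covariance matrix of Brownian motion at the times $q,t_1,\dots,t_{r+1}$. For $z\in S$ we have $g(q)=O(\kappa)$, so $R_0^2-q=O(\sqrt\kappa)$ by (2.29). These times are thus separated from each other and from $0$ by at least $cr^{-2}$. The inverse of the covariance matrix therefore has norm $O(r^2)$, and Cholesky factorization is Lipschitz near it with a constant polynomial in $r$.

It follows that the coordinate vector $w$ of $\phi(y_r)$ in our orthonormal system is $\bar w+\tilde O(N^{-1/2})$, with $\bar w$ deterministic. Hence

$$\|y_{r+1}\|^2-\theta\,\xi(\|y_r\|^2)=w^{\mathsf T}(\mathcal W-\mathrm{Id})w=\bar w^{\mathsf T}(\mathcal W-\mathrm{Id})\bar w+\tilde O(1/N). \tag{3.4}$$

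Under $\mathbb P$, the last quadratic form is $\|\bar w\|^2(\|\zeta\|^2-1)$, where $\zeta=\sum\bar w_j\zeta_j/\|\bar w\|$. Since $\xi(\|y_r\|^2)=\|w\|^2$, the first statement follows.

Under $\mathbb P_z$, let $a$ be the coordinate of $\bar w$ along $\phi(z)$, and let $b$ be the norm of the remaining coordinates. Then $b^2=t_{r+1}-t_{r+1}^2/q=O(1/r)$. For a vector $\zeta$ with law $\mathcal N(0,\mathrm{Id}/N)$, the quadratic form equals

$$2ab\,\theta^{-1/2}\langle u,\zeta\rangle+b^2(\theta^{-1}\|\zeta\|^2-1).$$

With probability at least $1-e^{-c\ell^8}$ this is $O(\kappa/\sqrt r)=O(N^{-1/2}/\ell)$. This proves the second statement.

We now add the second statement to the definition of a good zero. The proof of Theorem 2.1(a) is unchanged. So, outside an event of vanishing probability, $\mathcal C$ implies that $y_0,\dots,y_r\in U$ and $\hat\Theta=\Theta_*+O(N^{-1/2}/\ell)$.

Condition (3.2) says that $\hat\Theta\le\theta(R_0^2)$, and $\theta(R_0^2)=\bar\theta+O(1/N)$ by (2.30). On $\mathcal C$ we have $\Theta_*\le\bar\theta$. By Theorem 2.1(b), the probability that $\mathcal C$ occurs with $\Theta_*$ within $O(N^{-1/2}/\ell)$ of $\bar\theta$ tends to zero. Hence $\mathbb P(\mathcal C\setminus\mathcal T)\to0$.

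Finally, the first statement gives

$$\mathbb P(\mathcal T)=\mathbb P(\Theta<\bar\theta)+o(1)=\mathbb P(\mathcal C)+o(1).$$

Therefore $\mathbb P(\mathcal T\setminus\mathcal C)\to0$ as well. □

## 4. Special cases and examples

Throughout this section $\varepsilon>0$ is arbitrary, and $\eta$ stays in a compact subset of $(0,\infty)$.

**Case 4.1 (the Kantorovich majorant).** Let $a_2=\bar L^2/2>0$, and let $a_i=0$ for all other $i\ge1$. Put $h=\bar L^2\eta^2$. Then $R_0=1/\bar L$, and Theorem 2.1 gives

$$\mathbb P(\mathcal C)=\Phi\Big(\sqrt{N/2}\,\big(\tfrac12-h\big)\Big)+O(N^{-1/6+\varepsilon}).$$

The scalar errors in (2.3) have the closed form familiar from Gragg and Tapia [10]:

$$s_*-s_n=\frac{2\delta}{\Theta_*\bar L^2}\,\frac{\vartheta^{2^n}}{1-\vartheta^{2^n}},\qquad \delta=\sqrt{1-2\Theta_*^2h},\qquad \vartheta=\frac{1-\delta}{1+\delta}.$$

Here this expression is asymptotic to the actual squared error, in the range stated in (2.3).

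For a quadratic map, the best center-Lipschitz, restricted Lipschitz and Lipschitz constants of [2] all equal $\|F''\|$. For a fixed unit vector $u$, the restriction of $G'(u)$ to $u^\perp$ has independent Gaussian entries of variance $\bar L^2/N$. Its norm tends to $2\bar L$ in probability. Thus the criterion $\|F''\|\,\|F(0)\|\le1/2$ asymptotically requires $\bar L\eta\le1/4$.

The transition occurs at $\bar L\eta=1/\sqrt2$. There the classical Kantorovich number is at least $\sqrt2-o(1)$ with probability tending to one.

**Case 4.2 (the Smale majorant).** Let $a_1=0$ and $a_i=\gamma^{2i-2}$ for $i\ge2$, where $\gamma>0$. Then

$$g(t)=\eta^2-t+\frac{\gamma^2t^2}{1-\gamma^2t},\qquad R_0^2=\frac{1-1/\sqrt2}{\gamma^2},\qquad \eta_c^2=\frac{3-2\sqrt2}{\gamma^2}.$$

Consequently

$$\mathbb P(\mathcal C)=\Phi\Big((1+\sqrt2)\sqrt N\,\big(3-2\sqrt2-\gamma^2\eta^2\big)\Big)+O(N^{-1/6+\varepsilon}).$$

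The transition is centered at $\gamma\eta=\sqrt2-1$. As in Case 4.1, $\|F''(0)\|/2\ge(\sqrt2-o(1))\gamma$ with probability tending to one. Smale's invariant $\alpha$ at the transition is therefore at least $2-\sqrt2-o(1)$. This is more than three times the deterministic bound $3-2\sqrt2$ of [17].

**Example 4.3.** Let $d\ge2$. Let $G$ be a Kostlan–Shub–Smale system of degree $d$, scaled so that

$$\xi(t)=\frac{(d-1)^{d-1}}{d^d}(1+t)^d.$$

Then $a_1=(1-1/d)^{d-1}<1$, $R_0^2=1/(d-1)$ and $g(R_0^2)=0$.

As $N\to\infty$ with $d$ fixed, the probability that $G$ has a fixed point of norm less than $(d-1)^{-1/2}$ tends to $1/2$. With probability tending to one, test (3.2) correctly reports whether there is such a point. Conditionally on its existence, with probability tending to one it is unique in that ball and Newton's method from the origin converges to it. Accuracy $1/N$ is then reached after $\frac14\log_2N+\log_2\log N+O_{\mathbb P}(1)$ steps.
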